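# A SHARP CODIMENSION THRESHOLD FOR RADIAL-ASYMPTOTIC OPTIMALITY CONDITIONS IN FINITE-DIMENSIONAL SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when radial-asymptotic necessary conditions can hold at every point of a problem that has no local weak minimizer. The spaces are finite dimensional, and the ordering cone is closed, convex and pointed, with nonempty interior. For continuous unconstrained problems in at least two variables, this can happen to Tung's second-order condition if and only if there are at least three objectives. We then strengthen the condition by replacing its direction with a proper subspace of dimension $d$. For set-valued maps whose graphs are closed topological manifolds of positive dimension, the stronger condition can fail in the same way if and only if the codimension of the graph is at least $d+2$. In smaller codimension, the coordinate subspaces already reject a dense set of points of any such problem. The single-valued counterexamples are Lipschitz and everywhere differentiable.

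**Key words:** *radial-asymptotic derivatives, set-valued vector optimization, higher-order optimality conditions, topological dimension, Whitney arcs*

**Mathematics Subject Classification:** *90C46, 49J52, 90C29, 26A24, 54F45*

## 1 Introduction

Necessary optimality conditions serve to reject candidates for a solution, and many derivatives of set-valued maps have been designed to reject more of them. Second-order contingent derivatives [3] were used for this purpose in [8], and derivatives built on the asymptotic cones of [15] in [10]. L.T. Tung [19] introduced the second-order radial-asymptotic derivative, which contains both. Its second scale is unrelated to the first, so it detects arbitrarily small decreases of the objective along a ray. Other higher-order conditions, and later developments, can be found in [1, 12, 18, 20]. Such conditions are usually compared through examples in which a single candidate passes one test and fails another.

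We ask a more basic question. If a problem has no local weak minimizer, must the radial-asymptotic condition reject at least one point? We call a condition *blind* for such a problem when it rejects none.

Several related phenomena are known. Peano's function $(x_2-x_1^2)(x_2-2x_1^2)$ has one point that is a local minimizer on every line but not in the plane. Clarke's first-order condition holds everywhere for a generic nonexpansive function [4]. Whitney [21] constructed a function that is nonconstant on an arc of critical points, and strictly monotone versions (see [13]) give constrained scalar problems for which the first-order condition is blind. We know of no corresponding result for conditions that include minimality on lines or planes.

Consider $n$ variables and $m$ objectives, ordered by any closed convex pointed cone with nonempty interior. For $0\le d<n$ we define a condition $(R_d)$ by using $d$-dimensional subspaces in place of Tung's direction. The condition $(R_1)$ is Tung's condition for the profile map. We prove the following.

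- $(R_d)$ is blind for some continuous $f:\mathbb R^n\to\mathbb R^m$ if and only if $m\ge d+2$. For $n\ge2$, Tung's original condition is blind for some continuous $f$ if and only if $m\ge3$.
- $(R_d)$ is blind for some set-valued map whose graph is a closed topological manifold of dimension $q\ge1$ if and only if $n+m-q\ge d+2$.
- For $n\ge2$ and $m\ge3$, one Lipschitz differentiable objective defeats every necessary condition that depends only on its contingent, asymptotic or radial-asymptotic derivatives along polynomial arcs at the given point, whatever their order.

Variational sets [11] and global radial derivatives [2] do not tie the variable to a given direction, and our lower bounds do not concern them.

Section 2 fixes notation and recalls three classical theorems. The conditions $(R_d)$ are introduced in Section 3. Section 4 contains the positive results. The matching counterexamples are constructed in Section 5 for single-valued maps and in Section 6 for set-valued maps.

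## 2 Preliminaries

Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean spaces with $n,m\ge1$, and $C\subseteq Y$ is a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}C$ and put
$$\sigma(y)=\max\{r\in\mathbb R: y-re\in C\}.$$
Up to signs, this is the scalarization of [6]. It is continuous and positively homogeneous. It satisfies $\sigma(y+re)=\sigma(y)+r$ and $\sigma(y+c)\ge\sigma(y)$ for $c\in C$. Moreover, $C=\{\sigma\ge0\}$ and $\operatorname{int}C=\{\sigma>0\}$.

We write $\chi(\tau)=\exp(-1/\tau)$ for $\tau>0$, and $\chi(0)=0$. Thus $\chi$ is increasing, $\chi(\tau)\le\min\{1,\tau\}$, and $\chi(\tau)=o(\tau^\nu)$ as $\tau\to0^+$ for every $\nu$.

For $F:X\rightrightarrows Y$, the graph is denoted by $\operatorname{gr}F$ and the profile map $x\mapsto F(x)+C$ by $F+C$. A point $(x_0,y_0)\in\operatorname{gr}F$ is a *local weak minimizer* if $(F(U)-y_0)\cap(-\operatorname{int}C)=\emptyset$ for some neighborhood $U$ of $x_0$. For a single-valued map $f$ we identify $x_0$ with $(x_0,f(x_0))$. A graph is called closed when it is a closed subset of $X\times Y$.

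**Definition 2.1** (see [19])**.** Let $(x_0,y_0)\in\operatorname{gr}F$ and $(\overline u,\overline v)\in X\times Y$. The set $D_S^2F(x_0,y_0,\overline u,\overline v)(u)$ consists of those $v\in Y$ for which there are $t_k\to0^+$, $s_k>0$ and $(u_k,v_k)\to(u,v)$ with $s_ku_k\to0$ and
$$y_0+t_k\overline v+s_kv_k\in F(x_0+t_k\overline u+s_ku_k).$$

In [19], $s_k$ is written as $\frac12t_kr_k$ with arbitrary $r_k>0$. By [19, Proposition 4.1], every local weak minimizer satisfies
$$D_S^2F(x_0,y_0,\overline u,\overline v)(u)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }\overline u,u\in X,\ \overline v\in-C.\tag{T}$$

**Definition 2.2.** A necessary condition is *blind* for a map $F$ with nonempty graph if it holds at every point of $\operatorname{gr}F$, while $F$ has no local weak minimizer.

We use the following classical results, in which $\dim$ is topological dimension.

**(F1)** (Hurewicz; [7, Theorem VI 7].) A continuous map from a compact metric space $B$ to $\mathbb R^p$ has a fiber of dimension at least $\dim B-p$.

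**(F2)** (Nöbeling; see [14] and [7, Theorem IV 3].) If $K\subseteq\mathbb R^n$ is compact and $\dim K\ge p\ge1$, then the projection of $K$ onto some $p$-dimensional coordinate subspace has nonempty interior in that subspace.

**(F3)** (Zahorski; [5, Chapter II].) If an $F_\sigma$ set $E\subseteq\mathbb R$ has density one at each of its points, then there is an approximately continuous $\rho:\mathbb R\to[0,1]$ with $\{\rho>0\}=E$. Such a function is everywhere the derivative of its indefinite integral.

## 3 Radial-Asymptotic Derivatives Along Subspaces

**Definition 3.1.** Let $L$ be a linear subspace of $X$ and $(x_0,y_0)\in\operatorname{gr}F$. The set $D_LF(x_0,y_0)(u)$ consists of those $v\in Y$ for which there are $l_k\in L$, $s_k>0$ and $(u_k,v_k)\to(u,v)$ with $l_k\to0$, $s_ku_k\to0$ and
$$y_0+s_kv_k\in F(x_0+l_k+s_ku_k).$$
We say that $(R_L)$ holds at $(x_0,y_0)$ if
$$D_L(F+C)(x_0,y_0)(u)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }u\in X,$$
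and that $(R_d)$ holds if $(R_L)$ holds whenever $\dim L\le d$.

**Remark 3.2.** (i) For $L=\{0\}$ we recover the TP-derivative of [17]. For a line,
$$D_{\mathbb R\overline u}F(x_0,y_0)(u)=D_S^2F(x_0,y_0,\overline u,0)(u)\cup D_S^2F(x_0,y_0,-\overline u,0)(u).$$
To see this, write $l_k=t_k\overline u$ and pass to a subsequence on which $t_k$ has constant sign. If $l_k=0$ for all $k$, take instead $t_k=\min\{1,s_k\}/k$ and replace $u_k$ by $u_k-t_k\overline u/s_k$.

(ii) If $\overline v\in-C$, the term $t_k\overline v$ in Definition 2.1 can be absorbed into $F+C$. Hence $(R_1)$ is equivalent to (T) for $F+C$, and it implies (T) for $F$.

(iii) More generally, replace $t_k(\overline u,\overline v)$ in Definition 2.1 by $\sum_{i=1}^dt_{i,k}(\overline u_i,\overline v_i)$, with $\overline v_i\in-C$ and arbitrary scales $t_{i,k}\to0^+$. By the same argument, $(R_d)$ implies that the resulting derivative of order $d+1$ does not meet $-\operatorname{int}C$.

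**Proposition 3.3.** *Condition $(R_L)$ holds at $(x_0,y_0)$ if and only if for every $\varepsilon>0$ there is $\delta>0$ such that*
$$\sigma(y_0-y)\le\varepsilon\operatorname{dist}(x-x_0,L)\quad\text{for all }(x,y)\in\operatorname{gr}F\text{ with }\|x-x_0\|<\delta.\tag{3.1}$$

*Proof.* Suppose that (3.1) fails for some $\varepsilon$ and every $\delta$. Then there are $(x_k,y_k)\in\operatorname{gr}F$ with $x_k\to x_0$ and
$$s_k:=\sigma(y_0-y_k)>\varepsilon\operatorname{dist}(x_k-x_0,L).$$
Write $x_k-x_0=l_k+s_ku_k$ with $l_k\in L$ and $u_k\perp L$. Since $\|u_k\|<1/\varepsilon$, we may assume that $u_k\to u$. As $y_0-s_ke\in y_k+C$, we obtain $-e\in D_L(F+C)(x_0,y_0)(u)$.

Conversely, let $v\in D_L(F+C)(x_0,y_0)(u)\cap(-\operatorname{int}C)$. The defining sequences give $(x_k,y_k)\in\operatorname{gr}F$ with $x_k\to x_0$ and
$$\sigma(y_0-y_k)\ge s_k\sigma(-v_k),\qquad\operatorname{dist}(x_k-x_0,L)\le s_k\|u_k\|.$$
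Since $\sigma(-v_k)\to\sigma(-v)>0$, (3.1) fails for small $\varepsilon$. □

Thus $(R_L)$ is necessary for local weak minimality, becomes stronger as $L$ grows, and implies local weak minimality on $x_0+L$. For $L=X$ it is the definition of a local weak minimizer, so we consider only $d<n$.

## 4 Density of the Rejected Points

Let $\mathcal L_d$ be the finite family of $d$-dimensional coordinate subspaces of $X$. Both results of this section rest on the following lemma.

**Lemma 4.1.** *Let $0\le d<n$, let $O\subseteq X$ be open, and let $B\subseteq\operatorname{gr}F\cap(O\times Y)$ be compact with $\dim B\ge n+m-d-1$. Suppose that, for all $(x_0,y_0)\in B$ and $L\in\mathcal L_d$,*

(a) $\big(F(O\cap(x_0+L))-y_0\big)\cap(-\operatorname{int}C)=\emptyset$;

(b) $-e\notin D_LF(x_0,y_0)(u)$ *for all $u\in X$.*

*Then $B$ contains a local weak minimizer of $F$.*

*Proof.* Apply (F1) to the map $(x,y)\mapsto y+\mathbb Re$ from $B$ to $Y/\mathbb Re$. It gives $y^*\in Y$ such that the compact set
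$$K=\{(x,y)\in B:y\in y^*+\mathbb Re\}$$
has dimension at least $n-d$. By (a), if $(x,y),(x',y')\in K$ and $x-x'$ belongs to a member of $\mathcal L_d$, then $y=y'$. In particular, $K$ is homeomorphic to its projection $K_X\subseteq X$.

By (F2), there is $L\in\mathcal L_d$ such that $\pi(K_X)$ contains an open ball $V$ of $L^\perp$, where $\pi$ is the orthogonal projection onto $L^\perp$. By the preceding paragraph, there is a function $\varphi$ on $\pi(K_X)$ with
$$y=y^*+\varphi(\pi x)e\quad\text{for all }(x,y)\in K.$$
Its graph is compact, so $\varphi$ is continuous. We claim that
$$\liminf_{w'\to w}\frac{\varphi(w')-\varphi(w)}{\|w'-w\|}\ge0\quad\text{for all }w\in V.\tag{4.1}$$

Otherwise there are $\varepsilon>0$ and $w_k\to w$ with
$$s_k:=\varphi(w)-\varphi(w_k)\ge\varepsilon\|w_k-w\|>0.$$
Choose $(x_k,y_k)\in K$ with $\pi x_k=w_k$. Along a subsequence, $(x_k,y_k)\to(x,y)\in K$ and $u_k:=(w_k-w)/s_k\to u$. Then $l_k:=x_k-x-s_ku_k$ belongs to $L$ and tends to $0$, and
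$$y-s_ke=y_k\in F(x+l_k+s_ku_k).$$
This contradicts (b) and proves (4.1).

A continuous function on an interval with nonnegative lower right Dini derivative is nondecreasing. Applying this in both directions on segments of $V$, we see that $\varphi$ is constant on $V$.

Take $(x_0,y_0)\in K$ with $\pi x_0\in V$. For each $x\in O\cap\pi^{-1}(V)$ there is a point $(x',y_0)\in K$ with $x\in x'+L$. By (a) at this point, $F(x)-y_0$ does not meet $-\operatorname{int}C$. Hence $(x_0,y_0)$ is a local weak minimizer. □

**Theorem 4.2.** *Let $0\le d<n$. Suppose that $\operatorname{gr}F$ is closed and that each of its nonempty relatively open subsets has dimension at least $n+m-d-1$. If $(R_L)$ holds for all $L\in\mathcal L_d$ at every point of a nonempty relatively open set $W\subseteq\operatorname{gr}F$, then $W$ contains a local weak minimizer.*

*Proof.* Let $E_j$ be the set of $(x_0,y_0)\in\operatorname{gr}F$ at which (3.1) holds with $\varepsilon=1$ and $\delta=1/j$ for all $L\in\mathcal L_d$. These sets are closed, and they cover $W$ by Proposition 3.3.

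By Baire's theorem, some $E_j\cap W$ contains a compact set $B$ with nonempty interior in $\operatorname{gr}F$. After shrinking $B$, we may assume that $B\subseteq O\times Y$ for an open ball $O$ of diameter less than $1/j$. Then (a) of Lemma 4.1 follows from $B\subseteq E_j$, and (b) follows from $(R_L)$. □

So, if such a map has no local weak minimizer, the points rejected by the coordinate subspaces are dense in its graph. For two continuous objectives, the same is true of Tung's original condition, without passing to the profile map.

**Theorem 4.3.** *Let $m=2$, let $f:X\to Y$ be continuous, and let $b_1,\dots,b_n$ be a basis of $X$. Suppose that $U\subseteq X$ is nonempty and open and that*
$$D_S^2f(x,f(x),\pm b_i,0)(u)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }x\in U,\ u\in X,\ i=1,\dots,n.$$
*Then $U$ contains a local weak minimizer of $f$.*

*Proof.* After linear changes of coordinates, $(b_i)$ is the standard basis and $C=\{y:y_2\ge|y_1|\}$. Taking $u_k=0$ and $s_k=\|f(x_k)-f(x)\|$ in Definition 2.1, we obtain the following property.

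$(*)$ If $x_k\to x\in U$ along a coordinate line through $x$, and $f(x_k)\ne f(x)$, then the unit vectors in the directions $f(x_k)-f(x)$ have no cluster point in $-\operatorname{int}C$.

Consequently, for each $x\in U$ there is $j$ such that
$$f_2(x)-f_2(x+tb_i)\le2|f_1(x)-f_1(x+tb_i)|\quad\text{for all }|t|<1/j\text{ and all }i.$$
For fixed $j$, this is a closed condition on $x$. Baire's theorem gives an open ball $O\subseteq U$ such that
$$|f_2(x)-f_2(x')|\le2|f_1(x)-f_1(x')|$$
whenever $x,x'\in O$ lie on a common coordinate line.

Let $S\subseteq O$ be a compact segment of such a line. Then $f_2=\varphi\circ f_1$ on $S$, where $\varphi$ is Lipschitz on the interval $f_1(S)$. Suppose that $|\varphi'(a)|>1$ at an interior point $a$. Choose $a_k\to a$ with $\varphi'(a)(a_k-a)<0$, and $x_k\in S$ with $f_1(x_k)=a_k$. Along a subsequence, $x_k\to x\in S$ and
$$\frac{f(x_k)-f(x)}{|a_k-a|}\to(\pm1,-|\varphi'(a)|)\in-\operatorname{int}C,$$
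contrary to $(*)$. Hence $|\varphi'|\le1$ almost everywhere, and $\varphi$ is 1-Lipschitz.

This proves (a) of Lemma 4.1 for $d=1$ at every point over $O$. If $n=1$, that is already the conclusion. If $n\ge2$, then (b) holds by Remark 3.2 (i), and we apply the lemma to the graph of $f$ over a closed ball in $O$. □

## 5 Lower Bounds for Single-Valued Problems

We begin with two increasing functions that never grow appreciably on the same interval. This is a quantitative relative of the classical everywhere differentiable, nowhere monotone functions (see [9]).

**Lemma 5.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are strictly increasing, Lipschitz, everywhere differentiable functions $g_1,g_2:\mathbb R\to[0,1]$ such that*
$$\min\{g_1(t)-g_1(s),\,g_2(t)-g_2(s)\}\le\omega(t-s)\quad\text{whenever }s<t.$$

*Proof.* List the open intervals with rational endpoints as $J_1,J_2,\dots$, each occurring with an odd and with an even index. Choose inductively pairwise disjoint, compact, nowhere dense sets $K_j\subseteq J_j$ with measure in $(0,1]$. Apply (F3) to an $F_\sigma$ set of density points of $K_j$ that has full measure in $K_j$. We obtain a nonconstant differentiable $h_j:\mathbb R\to[0,1]$ with $0\le h_j'\le1$ and $h_j'=0$ off $K_j$.

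Put $\delta_1=1$ and, for $j\ge2$,
$$\delta_j=\min\{\delta_{j-1},\operatorname{dist}(K_j,K_1\cup\dots\cup K_{j-1})\}.$$
With $\varepsilon_j=2^{-j}\min\{1,\omega(\delta_j)\}$, define
$$g_1=\sum_{j\text{ odd}}\varepsilon_jh_j,\qquad g_2=\sum_{j\text{ even}}\varepsilon_jh_j.$$
These series and the series of derivatives converge uniformly, so $g_1,g_2$ are differentiable and Lipschitz. Every open interval contains sets $K_j$ of both parities, so both functions are strictly increasing.

Given $s<t$, let $j$ be the least index such that $[s,t]$ meets sets of both parities among $K_1,\dots,K_j$. Then $t-s\ge\delta_j$, and $[s,t]$ misses all earlier sets with the parity of $j$. The increment of the corresponding function is therefore at most $\sum_{i\ge j}\varepsilon_i\le\omega(\delta_j)\le\omega(t-s)$. □

The next lemma adapts these functions to an arbitrary cone.

**Lemma 5.2.** *Let $0\le\beta\le m-2$. There are a $\beta$-dimensional subspace $P\subseteq Y$ and a Lipschitz differentiable map $g:\mathbb R\to Y$, with values in a plane that meets $P$ only at $0$, such that:*

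(i) *if $p\in P$ and $y=g(t)-g(s)+p\in C$, then $s\le t$ and $\|p\|+\sigma(y)\le\chi(t-s)$;*

(ii) *if $s<t$, then $g(t)-g(s)+p\in\operatorname{int}C$ for some $p\in P$ of arbitrarily small norm.*

*Proof.* Restricting to a $(\beta+2)$-dimensional subspace that contains $e$ does not change $\sigma$. We may thus assume that $m=\beta+2$.

The cone $C$ has a compact base, which is not a singleton. By Straszewicz's theorem [16, Theorem 18.6], this base has two distinct exposed points $c_1,c_2$. Hence there are linear functionals $\lambda_1,\lambda_2$, nonnegative on $C$, with $\lambda_i(c_i)=1$ and
$$C\cap\ker\lambda_1=\mathbb R_+c_2,\qquad C\cap\ker\lambda_2=\mathbb R_+c_1.$$
Put $P=\ker\lambda_1\cap\ker\lambda_2$ and $\Pi y=y-\lambda_1(y)c_1-\lambda_2(y)c_2\in P$.

The set $C_1=\{y\in C:\lambda_1(y)\le1,\ \lambda_2(y)\le1\}$ is compact. On it, the continuous function $\|\Pi y\|+\sigma(y)$ vanishes wherever $\min_i\lambda_i(y)=0$. By compactness, there is a positive nondecreasing $\omega$ such that, for $y\in C_1$ and $\tau>0$,
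$$\min_i\lambda_i(y)\le\omega(\tau)\quad\Longrightarrow\quad\|\Pi y\|+\sigma(y)\le\chi(\tau).$$
Take $g_1,g_2$ from Lemma 5.1 for this $\omega$, and let $g=g_1c_1+g_2c_2$.

In (i) we have $\Pi y=p$ and $0\le\lambda_i(y)=g_i(t)-g_i(s)\le1$. Thus $s\le t$ and $y\in C_1$. If $s=t$, then $y=0$. If $s<t$, the implication above applies.

For (ii), let $\eta>0$ be small and $p=\eta\Pi e$. Then
$$g(t)-g(s)+p=\eta e+\sum_{i=1}^2\big(g_i(t)-g_i(s)-\eta\lambda_i(e)\big)c_i\in\operatorname{int}C.\qquad\square$$

We now confine all improving points to a thin neighborhood of a curve, as in Peano's example, but we do so at every point simultaneously.

**Theorem 5.3.** *Let $0\le d<n$. Condition $(R_d)$ is blind for some continuous $f:X\to Y$ if and only if $m\ge d+2$. In that case $f$ can be chosen Lipschitz and everywhere Fréchet differentiable.*

*Proof.* The graph of a continuous map is a closed $n$-manifold, so necessity follows from Theorem 4.2.

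Let $m\ge d+2$. It suffices to treat $n=d+1$. Indeed, for larger $n$ we compose with a coordinate projection $\pi:X\to\mathbb R^{d+1}$ and use Proposition 3.3 together with
$$\operatorname{dist}(\pi x,\pi L)\le\operatorname{dist}(x,L).\tag{5.1}$$

Take $P$ and $g$ from Lemma 5.2 with $\beta=d$, and let $p_2,\dots,p_n$ be a basis of $P$. Define
$$\psi(x)=\sum_{i=2}^n\arctan\big(x_i-\sin(ix_1)\big)\,p_i,\qquad f(x)=g(x_1)+\psi(x).$$
The map $f$ is Lipschitz and differentiable, and $x\mapsto(x_1,\psi(x))$ is a diffeomorphism onto an open subset of $\mathbb R\times P$.

Fix $a\in X$. For $s<a_1$ close to $a_1$ and small $p\in P$, there is $x$ close to $a$ with $x_1=s$ and $\psi(x)=\psi(a)-p$. By Lemma 5.2 (ii), we can arrange that $f(a)-f(x)\in\operatorname{int}C$. So $a$ is not a local weak minimizer.

To verify (3.1), we need only consider $x$ with $f(a)-f(x)\in C$. By Lemma 5.2 (i), $\tau:=a_1-x_1\ge0$ and
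$$\|\psi(a)-\psi(x)\|+\sigma(f(a)-f(x))\le\chi(\tau).\tag{5.2}$$
Put $\gamma(t)=(t,\sin2t,\dots,\sin((d+1)t))\in\mathbb R^{d+1}$. For $x$ near $a$, (5.2) gives
$$x-a=\gamma(a_1-\tau)-\gamma(a_1)+O(\chi(\tau)).$$
Let $\dim L\le d$, and let $\ell$ be a unit vector orthogonal to $L$. The analytic function $\langle\ell,\gamma\rangle$ is not constant. Hence there are $c>0$ and $\nu\in\mathbb N$ such that, for all such $x$ near $a$,
$$\operatorname{dist}(x-a,L)\ge|\langle\ell,x-a\rangle|\ge c\tau^\nu.$$
Together with (5.2), this proves (3.1). □

**Corollary 5.4.** *Let $n\ge2$. Condition* (T) *is blind for some continuous $f:X\to Y$ if and only if $m\ge3$.*

*Proof.* For $m\ge3$, use Theorem 5.3 with $d=1$ and Remark 3.2 (ii). For $m=2$, use Theorem 4.3. For $m=1$, use Lemma 4.1 with $d=0$: condition (a) is trivial, and (b) follows from (T) with $(\overline u,\overline v)=(0,0)$. □

**Example 5.5.** For $X=\mathbb R^2$ and $C=\mathbb R^3_+$, we may take $\lambda_1(y)=y_1+y_2$ and $\lambda_2(y)=y_1+y_3$. With $z(x)=\arctan(x_2-\sin2x_1)$, the construction gives
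$$f(x)=\big(-z(x),\ z(x)+g_1(x_1),\ z(x)+g_2(x_1)\big).$$
Every point of the plane is a local weak minimizer on every line through it, and no point is a local weak minimizer.

One might try to repair (T) by adding multipliers, by separating the derivative from a larger set, or by replacing rays with polynomial arcs. The next result shows that this cannot help.

**Proposition 5.6.** *Let $f$ be the map constructed in Theorem 5.3, with $d\ge1$. For every $a\in X$ there is a Lipschitz differentiable $f_a:X\to Y$, with $f_a(a)=f(a)$, that has the following properties.*

(i) *The point $a$ is a global Pareto minimizer of $f_a$.*

(ii) *Let $\xi:\mathbb R\to X$ and $\zeta:\mathbb R\to Y$ be polynomials vanishing at $0$. Let $t_k\to0^+$, $s_k>0$, $u_k\to u$ and $s_ku_k\to0$, and put $x^k=a+\xi(t_k)+s_ku_k$. If one of the sequences*
$$\frac{f(x^k)-f(a)-\zeta(t_k)}{s_k},\qquad\frac{f_a(x^k)-f_a(a)-\zeta(t_k)}{s_k}$$
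*converges, then both converge to the same limit.*

*Proof.* As before, it suffices to treat $n=d+1$ and then compose with $\pi$. Put
$$f_a(x)=f(x)+2\chi(\|x-a\|)e.\tag{5.3}$$
If $f_a(a)-f_a(x)\in C$, then $\sigma(f(a)-f(x))\ge2\chi(\|x-a\|)$. By (5.2), this forces $x=a$, which proves (i).

For (ii), it is enough to show that $\chi_k:=\chi(\|x^k-a\|)$ is $o(s_k)$. Otherwise $s_k=O(\chi_k)$ along a subsequence. Then $x^k\ne a$ and $s_k=o(\|x^k-a\|)$. Therefore $\xi\not\equiv0$ and $\|x^k-a\|=O(t_k)$. Since $f$ is Lipschitz and one of the two quotients is bounded,
$$f(a+\xi(t_k))-f(a)-\zeta(t_k)=O(\chi_k)=O(t_k^\nu)\quad\text{for every }\nu.$$
Apply a linear projection $\Pi:Y\to P$ that annihilates the values of $g$. The real analytic function $\psi(a+\xi(t))-\psi(a)-\Pi\zeta(t)$ must then vanish identically.

As $\psi$ is bounded, the polynomial $\Pi\zeta$ is zero. Hence $\xi_i(t)-\sin(i(a_1+\xi_1(t)))$ is constant for each $i\ge2$. These $\xi_i$ are thus bounded polynomials, so they vanish. Then $\sin(2(a_1+\xi_1(t)))$ is constant, so $\xi_1$ vanishes too. This contradicts $\xi\not\equiv0$. □

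Thus $f$ and $f_a$ have the same derivatives $D^2_S$ at $a$, and the same contingent, asymptotic and radial-asymptotic derivatives along all polynomial arcs. Any necessary condition that is valid for Lipschitz differentiable maps and depends only on these data is blind for $f$.

For two objectives, on the other hand, Tung's derivative has an advantage that raising the order of the older derivatives cannot reproduce.

**Example 5.7.** Let $n=1$, $m=2$ and $f=g$, with $g$ from Lemma 5.2. This map has no local weak minimizer. Still, every $a$ is a global Pareto minimizer of the map $f_a$ in (5.3), by the proof of Proposition 5.6 (i).

If $x^k-a=O(t_k)$ and $s_k\ge t_k^\nu$ for some fixed $\nu$, then $f_a(x^k)-f(x^k)=o(s_k)$. So $f$ and $f_a$ have the same contingent and Studniarski derivatives [1, 3] of every order at $a$, and the same second-order asymptotic derivatives [10]. No necessary condition depending only on them rejects any point. By Theorem 4.3, (T) rejects a dense set.

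## 6 Lower Bounds for Set-Valued Problems

Lemma 5.2 requires two objectives. For a single objective we need a curve that behaves like Whitney's arc [21] in every planar projection, with the same function for all projections.

**Lemma 6.1.** *Let $N\ge2$. There are a continuous $\Gamma:\mathbb R\to\mathbb R^N$ with $\|\Gamma(s)-\Gamma(t)\|\ge|s-t|$ for all $s,t$, and a strictly increasing 1-Lipschitz $h:\mathbb R\to\mathbb R$, such that*
$$\lim_{s\to t}\frac{\operatorname{dist}(\Gamma(s)-\Gamma(t),L)}{|h(s)-h(t)|}=\infty\tag{6.1}$$
*for every $t\in\mathbb R$ and every subspace $L$ with $\dim L\le N-2$.*

*Proof. Step 1: the curve.* Put $v(r)=(1,r,\dots,r^{N-1})$ and $v_j=v(2^{-j})$ for $j\ge0$, so that $\|v_j\|\le N$. Let $\Lambda$ be a Lipschitz constant of $\gamma_0(t)=(\sin t,\sin2t,\dots,\sin Nt)$. For $k\ge1$, define recursively
$$E_k=\Lambda+1+N\sum_{j=0}^{k-2}M_j,\qquad M_{k-1}=2^{k^2+2}E_k.$$

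Let $\phi_0(t)=t$, $Z_0=\emptyset$, $\phi_1(t)=\operatorname{dist}(t,2\mathbb Z)$ and $Z_1=\mathbb Z$. Let $j\ge2$, and suppose that the closed countable set $Z_{j-1}$ has been defined. Choose $A_j\supseteq Z_{j-1}$, locally finite in $\mathbb R\setminus Z_{j-1}$, with points so closely spaced there that
$$\phi_j(t):=\operatorname{dist}(t,A_j)\le\frac{2^{-j}}{NM_j}\,\chi(\operatorname{dist}(t,Z_{j-1}))\quad\text{for all }t.$$
Let $Z_j$ consist of $A_j$ and the midpoints of its complementary intervals. Then $Z_j$ is closed, countable and locally finite off $Z_{j-1}$. On each component of $\mathbb R\setminus Z_j$, the function $\phi_j$ is affine with slope $\pm1$. The countable set $Z=\bigcup_jZ_j$ is dense.

Define
$$\Gamma(t)=\gamma_0(t)+\sum_{j\ge0}M_j\phi_j(t)v_j.$$
The series converges uniformly, and for $k\ge1$,
$$\Big\|\sum_{j>k}M_j\phi_j(t)v_j\Big\|\le\chi(\operatorname{dist}(t,Z_k)).\tag{6.2}$$

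*Step 2: chords.* For $s\ne t$, let $k=k(s,t)\ge1$ be the least index such that $Z_k$ meets the closed interval between $s$ and $t$. The functions $\phi_j$ with $j<k$ are affine on this interval. By (6.2), the terms with $j>k$ contribute at most $|s-t|$ to the norm of $\Gamma(s)-\Gamma(t)$. Hence
$$\Delta:=\frac{\Gamma(s)-\Gamma(t)}{s-t}=\pm M_{k-1}v_{k-1}+\theta v_k+w,\qquad\theta\in\mathbb R,\quad\|w\|\le E_k.\tag{6.3}$$
The functional $x\mapsto x_2-2^{-k}x_1$ has norm at most $2$, vanishes at $v_k$, and equals $2^{-k}$ at $v_{k-1}$. Therefore
$$2\|\Delta\|\ge2^{-k}M_{k-1}-2E_k\ge2,$$
which gives $\|\Gamma(s)-\Gamma(t)\|\ge|s-t|$.

Now fix $L$. Its annihilator has dimension at least two. By elimination, it contains functionals $\ell_1,\ell_2$ with
$$\ell_i(v(r))=r^{a_i}+O(r^{a_i+1}),\qquad0\le a_1<a_2<N.$$
The functionals $\mu_k=\ell_2(v_k)\ell_1-\ell_1(v_k)\ell_2$ have bounded norms and vanish on $L$ and at $v_k$. Moreover,
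$$\mu_k(v_{k-1})=\big(2^{a_1}-2^{a_2}+o(1)\big)2^{-k(a_1+a_2)}.$$
By (6.3), there are constants $c,c'>0$ such that, for large $k$,
$$|\mu_k(\Delta)|\ge E_k\big(c\,2^{k^2-2Nk}-c'\big).$$
Thus $\operatorname{dist}(\Delta,L)\to\infty$ as $k\to\infty$.

If $t\notin Z$, then $k(s,t)\to\infty$ as $s\to t$, because each $Z_j$ is closed. So (6.1) holds at such $t$ for any strictly increasing 1-Lipschitz $h$.

*Step 3: the points of $Z$.* Let $t\in Z_k\setminus Z_{k-1}$. Then $t$ is isolated in $Z_k$, so $\phi_0,\dots,\phi_k$ are affine on a short interval on each side of $t$. By (6.2), on each side there is a constant $b$ with
$$\ell_1(\Gamma(s)-\Gamma(t))=\ell_1(\gamma_0(s)-\gamma_0(t))+b(s-t)+O(\chi(|s-t|)).$$
The function $\ell_1\circ\gamma_0$ is analytic and not affine. Hence there are $c>0$ and $\nu\in\mathbb N$ with
$$\operatorname{dist}(\Gamma(s)-\Gamma(t),L)\ge c|s-t|^\nu\quad\text{for }s\text{ near }t.\tag{6.4}$$

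Finally, enumerate $Z=\{z_1,z_2,\dots\}$ and put
$$\rho(t)=\inf_i\min\Big\{1,\frac{\chi(|t-z_i|)}{\chi(2^{-i})}\Big\},\qquad h(t)=\int_0^t\rho(s)\,ds.$$
By the Borel–Cantelli lemma, almost every $t$ lies outside $Z$ and satisfies $|t-z_i|\ge2^{-i}$ for all but finitely many $i$. So $\rho>0$ almost everywhere, and $h$ is strictly increasing and 1-Lipschitz. For each $i$, we have $h(s)-h(z_i)=O(\chi(|s-z_i|))$ as $s\to z_i$. Together with (6.4), this proves (6.1) on $Z$. □

We can now give the threshold for all dimensions and all cones.

**Theorem 6.2.** *Let $0\le d<n$ and $1\le q\le n+m$. Condition $(R_d)$ is blind for some $F:X\rightrightarrows Y$ whose graph is closed and is a topological $q$-manifold if and only if*
$$n+m-q\ge d+2.$$
*In that case the graph can be chosen homeomorphic to $\mathbb R^q$.*

*Proof.* Necessity follows from Theorem 4.2. Assume that the inequality holds.

*Case 1: $m\ge2$.* Write $q=1+\alpha+\beta$ with integers $0\le\alpha\le n-d-1$ and $0\le\beta\le m-2$. Take $P$ and $g$ from Lemma 5.2, and $\gamma:\mathbb R\to\mathbb R^{d+1}$ from the proof of Theorem 5.3. Define
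$$\operatorname{gr}F=\big\{\big((\gamma(t),w,0),\,g(t)+p\big):t\in\mathbb R,\ w\in\mathbb R^\alpha,\ p\in P\big\}.$$
This set is closed and homeomorphic to $\mathbb R^q$. By Lemma 5.2 (ii), it contains no local weak minimizer.

Let $(x_0,y_0)$ and $(x,y)$ be points of the graph with parameters $t$ and $s$. Then $|s-t|\le\|x-x_0\|$, and Lemma 5.2 (i) gives $\sigma(y_0-y)\le\chi(|s-t|)$. If $\dim L\le d$, the projection of $L$ to the first $d+1$ coordinates is a proper subspace. By (5.1) and the argument of Theorem 5.3, $\operatorname{dist}(x-x_0,L)\ge c|s-t|^\nu$ for $s$ near $t$. Hence (3.1) holds.

*Case 2: $m=1$.* We may assume that $C=\mathbb R_+$ and $e=1$. Take $\Gamma$ and $h$ from Lemma 6.1 with $N=d+2$. Since $N+q-1\le n$, we can define
$$\operatorname{gr}F=\big\{\big((\Gamma(t),w,0),\,h(t)\big):t\in\mathbb R,\ w\in\mathbb R^{q-1}\big\}.$$
The bound $\|\Gamma(s)-\Gamma(t)\|\ge|s-t|$ shows that this set is closed and homeomorphic to $\mathbb R^q$, and that convergence in $X$ implies convergence of the parameter. There is no local weak minimizer, since $\Gamma$ is continuous and $h$ is strictly increasing. Finally, (5.1) and (6.1) give (3.1) for every $L$ with $\dim L\le d$. □

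## References

[1] N.L.H. Anh, Higher-order optimality conditions in set-valued optimization using Studniarski derivatives and applications to duality, *Positivity* 18 (2014) 449–473.

[2] N.L.H. Anh, P.Q. Khanh and L.T. Tung, Higher-order radial derivatives and optimality conditions in nonsmooth vector optimization, *Nonlinear Anal.* 74 (2011) 7365–7379.

[3] J.P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] J.M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, *Proc. Amer. Math. Soc.* 128 (2000) 3221–3229.

[5] A.M. Bruckner, *Differentiation of Real Functions*, Lecture Notes in Math. 659, Springer, Berlin, 1978.

[6] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[7] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

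[8] J. Jahn, A.A. Khan and P. Zeilinger, Second-order optimality conditions in set optimization, *J. Optim. Theory Appl.* 125 (2005) 331–347.

[9] Y. Katznelson and K. Stromberg, Everywhere differentiable, nowhere monotone, functions, *Amer. Math. Monthly* 81 (1974) 349–354.

[10] A.A. Khan and C. Tammer, Second-order optimality conditions in set-valued optimization via asymptotic derivatives, *Optimization* 62 (2013) 743–758.

[11] P.Q. Khanh and N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, *J. Optim. Theory Appl.* 139 (2008) 45–67.

[12] P.Q. Khanh and N.M. Tung, Higher-order Karush–Kuhn–Tucker conditions in nonsmooth optimization, *SIAM J. Optim.* 28 (2018) 820–848.

[13] D. Ma, X. Wei and Z. Wen, On strict Whitney arcs and $t$-quasi self-similar arcs, arXiv:1703.10665, 2017.

[14] S. Mardešić, Compact subsets of $R^n$ and dimension of their projections, *Proc. Amer. Math. Soc.* 41 (1973) 631–633.

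[15] J.P. Penot, Second-order conditions for optimization problems with constraints, *SIAM J. Control Optim.* 37 (1998) 303–318.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization, *J. Optim. Theory Appl.* 70 (1991) 385–396.

[18] T. Tang and G. Yu, Higher-order optimality conditions with separated derivatives and sensitivity analysis for set-valued optimization, *RAIRO Oper. Res.* 58 (2024) 3049–3067.

[19] L.T. Tung, Second-order radial-asymptotic derivatives and applications in set-valued vector optimization, *Pacific J. Optim.* 13 (2017) 137–153.

[20] N.M. Tung, Second-order efficient optimality conditions for set-valued vector optimization in terms of asymptotic contingent epiderivatives, *RAIRO Oper. Res.* 55 (2021) 841–860.

[21] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.
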